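# The spectrum and the worst-case iteration number of a block α-circulant based preconditioned MINRES method for wave equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absolute value block α-circulant (ABAC) preconditioner of Lin and Hon gives mesh-independent MINRES convergence for the symmetrized implicit leap-frog system, provided that α lies below a non-explicit, mesh-dependent threshold. We study the method for every $\alpha\in(0,1/2]$, in exact arithmetic. With $n$ time steps, its behavior is governed by $s=\alpha^2n$. The eigenvalues other than $\pm1$ are roots of one explicit quartic per spatial mode. The condition number is $O((1+s)^{3/2})$, and this order is attained under refinement of any fixed problem with a nonresonant frequency. For a fixed problem, the worst-case iteration number stays bounded if and only if $s$ does. Our main result concerns spatial matrices whose eigenvalues obey a $d$-dimensional Weyl lower bound. For $s\ge1$, the worst-case iteration number over this class is $s^{3d/(2d+1)}$ up to logarithmic factors. For fixed α and $d\ge2$, it therefore grows faster than the number of time steps. For the five-point Laplacian on the unit square with $h\le1/s$, we prove the weaker lower bound $c\sqrt{s/\log(e+s)}$.

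**Keywords:** block Toeplitz matrix; convergence of MINRES; wave equations; block α-circulant preconditioners; Legendre polynomials

**Mathematics Subject Classification:** 15B05; 65F08; 65F10; 65M22

## 1. Introduction

Parallel-in-time preconditioners treat all time levels of an evolution equation as one linear system. McDonald, Pestana and Wathen [13] symmetrized this system by the time reversal of [15] and applied MINRES with an absolute value block circulant preconditioner. For wave equations, Liu and Wu [12] introduced a block α-circulant preconditioner. Its preconditioned eigenvalues lie within $\alpha/(1-\alpha)$ of $1$ on every mesh, but it is not symmetric.

Lin and Hon [9] built a symmetric positive definite (SPD) preconditioner from the square root of this matrix, and called it the ABAC preconditioner. They proved that the preconditioned spectrum lies within $c_1\alpha$ of $\{-1,1\}$. The constant $c_1$ comes from a compactness argument and depends on both meshes.

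The parameter α cannot be reduced for free, since the transform that diagonalizes an α-circulant matrix has condition number close to $1/\alpha$. This raises the question studied here: *how many iterations does the method need when α is not tiny, for example when it is kept fixed under refinement?*

The related literature gives sufficient conditions on α. The analysis of ABAC preconditioners in [8] uses an assumption that the wave matrix violates. For GMRES and parabolic problems, Lin and Ng [11] showed that $\alpha=O(\sqrt\tau)$ suffices, where τ is the time step. The recent GMRES theory in [10] gives explicit conditions under diagonal dominance or a positive definite Hermitian part, and neither holds for waves in general. A sine transform alternative is studied in [6]. We know of no published lower bound for the iteration number with the ABAC preconditioner.

We show that the answer is governed by $s=\alpha^2n$.

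- For every SPD spatial matrix, one can take $c_1=16\sqrt n$, and the condition number is $O((1+s)^{3/2})$ (Theorem 6).
- Under refinement of a fixed problem, the worst-case iteration number is bounded exactly when $s$ is bounded. The exponent $3/2$ is attained if some frequency is nonresonant. If $s$ converges, the spectrum has a limit described by the Bessel function $J_0$ (Theorem 7).
- Over the spatial matrices satisfying a $d$-dimensional Weyl bound, the worst-case iteration number for $s\ge1$ is $s^{3d/(2d+1)}$ up to logarithms (Theorem 9). The exponents for $d=1,2,3$ are $1$, $6/5$ and $9/7$.

The splitting of the preconditioned matrix into an involution and a perturbation is taken from [9]. Our upper bound removes outliers as in [1]. Our lower bound compares a discrete spectrum with an equilibrium measure, in the spirit of [4].

We consider $u_{tt}=\Delta u+f$ on $\Omega\times(0,T]$, with homogeneous Dirichlet conditions and given initial data. Let $\tau=T/n$. Let $A\in\mathbb R^{m\times m}$ be an SPD discretization of $-\Delta$, with eigenvalues $\nu_1^2\le\dots\le\nu_m^2$, and put $L=I_m+\frac{\tau^2}{2}A$. Let $Z_\alpha\in\mathbb R^{n\times n}$ have ones on the subdiagonal, α in position $(1,n)$, and zeros elsewhere. Define

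$$
\mathcal C_\alpha=(I_n+Z_\alpha^2)\otimes L-2Z_\alpha\otimes I_m,\qquad \mathcal T=\mathcal C_0,\qquad \mathcal Y=Y\otimes I_m,
$$

where $Y$ is the $n\times n$ anti-identity matrix. The implicit leap-frog scheme [7] leads to $\mathcal T\mathbf u=\mathbf f$. MINRES is applied to the symmetric system $\mathcal{YT}\mathbf u=\mathcal Y\mathbf f$ with the preconditioner

$$
\mathcal P_\alpha=(\mathcal C_\alpha^{1/2})^T\mathcal C_\alpha^{1/2},
$$

where the square root is the principal one.

Let $\Sigma$ be the spectrum of $\mathcal P_\alpha^{-1}\mathcal{YT}$, and put $\kappa=\max_\Sigma|\mu|/\min_\Sigma|\mu|$. MINRES minimizes the $\mathcal P_\alpha^{-1}$-norm of the residual. Let $\rho_k$ be the largest ratio of the $k$th residual to the initial residual in this norm, over all initial residuals. For $\varepsilon\in(0,1)$, the worst-case iteration number is $k_\varepsilon=\min\{k:\rho_k\le\varepsilon\}$.

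Throughout, we assume and write

$$
n\ge6,\qquad 0<\alpha\le\tfrac12,\qquad s=\alpha^2n,\qquad \ell=\log(e+s).
$$

The positive constants $c,C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

**Remark 1.** All results are in exact arithmetic, and particular right-hand sides may converge faster than the worst case. The preconditioner is built from the same $A$ as $\mathcal T$. We do not analyze the mean-coefficient variant tested in [9].

Section 2 contains the main results. Section 3 treats two examples, including the unit square. The estimates for Legendre polynomials are proved in Appendix A.

## 2. Main results

### 2.1. Preliminaries

We use two known results. Below, $\|p\|_E=\max_E|p|$.

**Lemma 1** ([5]). *We have $\rho_k=\min\|p\|_\Sigma$, over real polynomials $p$ of degree at most $k$ with $p(0)=1$.*

For $0<\delta\le R$, a Chebyshev polynomial in $\mu^2$ gives a polynomial $p$ of degree at most $2k$ with $p(0)=1$ and

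$$
|p(\mu)|\le2\Big(\frac{R-\delta}{R+\delta}\Big)^k\le2e^{-2k\delta/R}\qquad(\delta\le|\mu|\le R).\tag{2.1}
$$

**Lemma 2** ([3, 17]). *Let $E$ be a union of $N$ disjoint nondegenerate compact real intervals, with endpoints $y_1,\dots,y_{2N}$. Its equilibrium probability measure $\mathfrak m$ has density*

$$
\frac{\prod_{j=1}^{N-1}|\mu-\xi_j|}{\pi\prod_{j=1}^{2N}|\mu-y_j|^{1/2}},
$$

*with one point $\xi_j$ in each bounded gap. If $p$ is a real polynomial of degree at most $k$ and $[\mu,\mu']\subset E$, then*

$$
|p(\mu)-p(\mu')|\le\pi k\,\mathfrak m([\mu,\mu'])\,\|p\|_E .
$$

An orthogonal diagonalization of $A$ splits the problem into $m$ blocks of order $n$. To an eigenvalue $\nu^2$ of $A$ we attach

$$
x=\cos\theta=\Big(1+\frac{\tau^2\nu^2}{2}\Big)^{-1},\qquad\theta\in\Big(0,\frac\pi2\Big),\qquad\omega=n\theta .
$$

We call ω the frequency of the mode. Since $\tau^2\nu^2=2(\sec\theta-1)$,

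$$
\min\{T\nu/\sqrt2,\,n\}\le\omega\le T\nu,\qquad\omega=T\nu\,\big(1+O(\tau^2\nu^2)\big).\tag{2.2}
$$

Put $F(z)=1-2xz+z^2$. The blocks of $\mathcal C_\alpha$ and $\mathcal T$ are $x^{-1}F(Z_\alpha)$ and $x^{-1}F(Z_0)$. The function $(1-e^{\mathbf i\theta}z)^{1/2}(1-e^{-\mathbf i\theta}z)^{1/2}$ has positive real part in the open unit disc, and $Z_\alpha^n=\alpha I$. Hence the inverse of the principal square root is

$$
W:=F(Z_\alpha)^{-1/2}=\sum_{k\ge0}P_k(x)Z_\alpha^k,
$$

where $P_k$ is the Legendre polynomial. Define

$$
a=We_1,\qquad b=(Z_\alpha-xI)a,\qquad\zeta=\frac{e^{\mathbf i\omega}}{1-\alpha e^{\mathbf i\omega}}.
$$

**Lemma 3.** *The block of $\mathcal P_\alpha^{-1}\mathcal{YT}$ with frequency ω is similar to*

$$
M(\omega)=Y-\alpha(ab^T+ba^T).
$$

*Its eigenvalues are $1$ and $-1$, repeated $\lceil n/2\rceil-2$ and $\lfloor n/2\rfloor-2$ times, together with the four roots of*

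$$
q(\mu)=\big(1+\alpha\Re\zeta-\alpha\mu\,a^Tb-\mu^2\big)^2-\alpha^2\Big(\mu\|a\|^2+\frac{\Im\zeta}{\sin\theta}\Big)\big(\mu\|b\|^2-\sin\theta\,\Im\zeta\big).\tag{2.3}
$$

**Proof.** The block equals $WW^TYF(Z_0)$, which is similar to $W^TYF(Z_0)W$. From $Z_\alpha^TY=YZ_\alpha$ we get $W^TY=YW$ and $W^TYF(Z_\alpha)W=Y$. Moreover,

$$
Y\big(F(Z_\alpha)-F(Z_0)\big)=\alpha(e_nv^T+ve_n^T),\qquad v=e_{n-1}-xe_n.
$$

Since $W^Te_n=Ya$ and $W^Tv=Yb$, conjugation by $Y$ gives $M(\omega)$.

The numbers $a^TYa$, $a^TYb$ and $b^TYb$ equal $e_n^T(Z_\alpha-xI)^jF(Z_\alpha)^{-1}e_1$ for $j=0,1,2$. We have

$$
\frac1{F(z)}=\sum_{k\ge0}\frac{\sin(k+1)\theta}{\sin\theta}z^k,\qquad\frac{z-x}{F(z)}=-\sum_{k\ge0}\cos\big((k+1)\theta\big)z^k,\qquad\frac{(z-x)^2}{F(z)}=1-\frac{\sin^2\theta}{F(z)}.
$$

Also, $e_n^TZ_\alpha^ke_1$ equals $\alpha^j$ if $k=n-1+jn$, and vanishes otherwise. Summing the geometric series gives

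$$
a^TYa=\frac{\Im\zeta}{\sin\theta},\qquad a^TYb=-\Re\zeta,\qquad b^TYb=-\sin\theta\,\Im\zeta .
$$

Put $K=[a,b]^T(Y+\mu I)[a,b]$. Since $(Y-\mu I)^{-1}=(Y+\mu I)/(1-\mu^2)$, the determinant formula for a rank-two update gives

$$
\det(M-\mu I)=\det(Y-\mu I)\,\frac{(1-\mu^2-\alpha K_{12})^2-\alpha^2K_{11}K_{22}}{(1-\mu^2)^2}.
$$

The numerator is $q(\mu)$. ∎

**Lemma 4.** *Put $g=\log(2+\omega)$. Then:*

(a) $\|a\|\|b\|\le8\sqrt n$;

(b) $\|a\|^2\le Cng/(1+\omega)$, $\ \|b\|^2=1+O(\theta g)$ *and* $|a^Tb|\le Cg$;

(c) *if $\theta\le1/3$, then $\|b\|\ge1/2$ and $\|a\|^2\ge n/(27(1+\omega))$.*

The proof is in Appendix A. The next lemma locates the large and the small eigenvalues of a block.

**Lemma 5.** *Put $\beta=\alpha\|a\|\|b\|$.*

(a) *Every eigenvalue of $M(\omega)$ is within $2\beta$ of $\{-1,1\}$. The largest and the smallest eigenvalue are $\beta+O(\ell)$ and $-\beta+O(\ell)$.*

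(b) *We have $\beta\le8\sqrt s$ and*

$$
\beta^2\le C\Big(\frac{sg}{1+\omega}+\alpha^2g^2\Big)\le C\Big(\ell^2+\frac{\ell s}{1+\omega}\Big).
$$

*If $\omega\le n/3$, then $\beta\ge\frac1{11}\sqrt{s/(1+\omega)}$.*

(c) *We have $q(0)>0$, and for $|\mu|\le1/\ell$,*

$$
\frac{q(\mu)}{q(0)}=1-s\mu\,\frac{\sin\omega}{\omega}+O\Big(\ell|\mu|\Big(1+\frac{s|\mu|}{1+\omega}\Big)\Big).\tag{2.4}
$$

**Proof.** Since $2+\omega\le(2+2s)/\alpha^2$, we have $\alpha g\le C\ell$. In particular, $\alpha|a^Tb|\le C\ell$.

(a) The extreme eigenvalues of $\alpha(ab^T+ba^T)$ are $\alpha a^Tb\pm\beta$. Apply Weyl's perturbation inequality.

(b) Use Lemma 4 and $s\theta/(1+\omega)\le\alpha^2$. For the last inequality in the display, note that $g\le\ell$ if $\omega\le s$. If $\omega>s$, then $sg/(1+\omega)\le\ell$, because $g/(1+\omega)$ decreases in ω.

(c) We have $1+\alpha\zeta=(1-\alpha e^{\mathbf i\omega})^{-1}$. Hence (2.3) gives $q(0)=|1-\alpha e^{\mathbf i\omega}|^{-2}\in[4/9,4]$ and

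$$
-\frac{q'(0)}{q(0)}=\alpha^2\sin\omega\Big(\frac{\|b\|^2}{\sin\theta}-\sin\theta\,\|a\|^2\Big)+2\alpha(1-\alpha\cos\omega)\,a^Tb .
$$

By Lemma 4(b), the large bracket is $1/\theta+O(g)$. Since $\alpha^2/\theta=s/\omega$, the right side is $s\sin\omega/\omega+O(\ell)$. The coefficients of $\mu^2$, $\mu^3$ and $\mu^4$ in $q$ are $O(1+\beta^2)$. Part (b) and $\ell^2\mu^2\le\ell|\mu|$ now give (2.4). ∎

### 2.2. The spectrum of the preconditioned matrix

**Theorem 6.** *For every SPD matrix $A$ and every $\mu\in\Sigma$,*

$$
\big||\mu|-1\big|\le16\sqrt s,\qquad|\mu|\ge\frac{c}{1+s}.
$$

*Consequently, $\kappa\le C(1+s)^{3/2}$ and $k_\varepsilon\le C(1+s)^{3/2}\log(2/\varepsilon)$. If $16\sqrt s<1$, then $\rho_{2k}\le2(16\sqrt s)^k$.*

**Proof.** The first bound follows from Lemma 5(a) and (b). Since $\ell\le1+s$, formula (2.4) shows that $q(\mu)>0$ for $|\mu|\le c/(1+s)$, if $c$ is small. The remaining claims follow from Lemma 1 and (2.1). ∎

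By a *refinement of a fixed problem* we mean a sequence of discretizations with $T$ fixed and $n,m\to\infty$, such that

$$
T\nu_j\to\omega_j^*>0\ \text{ for each }j,\qquad\omega_j^*\to\infty\ \text{ as }j\to\infty .
$$

The parameter $\alpha\in(0,1/2]$ may vary along the sequence. No relation between the spatial and temporal meshes is imposed. By (2.2), the frequency $\omega_j$ of the $j$th mode tends to $\omega_j^*$. We call it nonresonant if $\sin\omega_j^*\ne0$.

**Theorem 7.** *Consider a refinement of a fixed problem. The constants here may depend on the sequence.*

(a) *If some frequency is nonresonant, then $c(1+s)^{3/2}\le\kappa\le C(1+s)^{3/2}$.*

(b) *If $s\to s_*<\infty$, then $\Sigma$ converges in the Hausdorff metric to the set consisting of $\pm1$ and the roots of*

$$
(1-\mu^2)^2=s_*\,\mu\Big(\mu\int_0^1J_0(\omega_j^*y)^2\,dy+\frac{\sin\omega_j^*}{\omega_j^*}\Big),\qquad j=1,2,\dots\tag{2.5}
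$$

(c) *If $s\to\infty$, then $\rho_k\to1$ for every fixed $k$. Hence, for each $\varepsilon\in(0,1)$, the numbers $k_\varepsilon$ are bounded if and only if $\alpha=O(\sqrt\tau)$.*

**Proof.** (a) By Theorem 6 and $\kappa\ge1$, it suffices to prove the lower bound for large $s$. Then $n$ is large too. Take a nonresonant mode. By Lemma 5(a) and (b), it has an eigenvalue larger than $c\sqrt s$. At $\mu=2\omega/(s\sin\omega)$, the right side of (2.4) is $-1+O(\ell/s)$. Thus $q$ also has a root of modulus at most $C/s$.

(b) Here $\alpha\log n\to0$. Laplace's integral

$$
P_k(\cos\theta)=\frac1\pi\int_0^\pi(\cos\theta+\mathbf i\sin\theta\cos\phi)^k\,d\phi
$$

gives $P_k(\cos\theta)=J_0(k\theta)+O(k\theta^2)$. The entries of $a$ are $\sum_{j\ge0}\alpha^jP_{k+jn}(x)=P_k(x)+O(\alpha)$ for $0\le k<n$. For a fixed mode, therefore,

$$
\frac{\|a\|^2}{n}\to\int_0^1J_0(\omega_j^*y)^2\,dy,\qquad\|b\|^2\to1,\qquad\alpha\,a^Tb\to0,\qquad\zeta\to e^{\mathbf i\omega_j^*}.
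$$

So the roots of the monic quartic (2.3) converge to those of (2.5).

By Lemma 5, the eigenvalues of all modes with index at least $j$ lie within

$$
C\sqrt{s_*\log(2+\omega_j^*)/(1+\omega_j^*)}+o(1)
$$

of $\{-1,1\}$. The first term tends to zero as $j\to\infty$, and the roots of (2.5) then approach $\pm1$ as well. This proves (b).

(c) By Lemma 5, the largest eigenvalue of the $j$th mode, divided by $\sqrt s$, has all its limit points in

$$
\Big[\tfrac1{11}(1+\omega_j^*)^{-1/2},\ C\sqrt{\log(2+\omega_j^*)/(1+\omega_j^*)}\Big].
$$

These intervals avoid $0$ and shrink to it, so we can choose $k+1$ disjoint ones.

Let $p$ be optimal in Lemma 1, so that $\|p\|_\Sigma\le1$. Lagrange interpolation at the $k+1$ chosen eigenvalues bounds the coefficients of $y\mapsto p(\sqrt s\,y)$ uniformly along the sequence. Hence $p(1)=1+O(s^{-1/2})$. Since $1\in\Sigma$, we get $\rho_k\to1$.

If $s$ is unbounded, apply this to a subsequence. If $s$ is bounded, apply Theorem 6. ∎

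### 2.3. Convergence analysis of the preconditioned MINRES method

Only the low frequencies produce the largest eigenvalues, so the condition number can overestimate the cost. We measure the number of low frequencies by the Weyl-type bound

$$
T\nu_j\ge\gamma\,j^{1/d}\qquad(1\le j\le m),\tag{2.6}
$$

where $d\ge1$ is an integer and $0<\gamma\le1$. For central differences on the unit cube in $\mathbb R^d$ we have $\nu_j\ge2j^{1/d}$, so (2.6) holds on every mesh.

For the lower bound we need to know which eigenvalues a mode of a given frequency can produce. In the next lemma, $n$ and α are fixed, and $M(\omega)$ depends continuously on ω.

**Lemma 8.** *There are absolute constants $c_2\le1/2$ and $C_2\ge1$ with the following properties. Put $t=c_2/\ell$ and $r=C_2\ell$.*

(a) *If $8\pi/s\le|\mu|\le t$, then μ is an eigenvalue of $M(\omega)$ for some $\omega\in[s|\mu|/4,\,s|\mu|/2]$.*

(b) *If $1\le w\le s$ and $r\le|\mu|\le\frac1{20}\sqrt{s/w}$, then μ is an eigenvalue of $M(\omega)$ for some $\omega\in[w,s]$.*

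**Proof.** All frequencies used are at most $s\le n/4$.

(a) On the stated interval of frequencies, the error term in (2.4) is $O(\ell|\mu|)$. It is less than $1$ in modulus if $c_2$ is small. The interval has length at least $2\pi$. It therefore contains a point where $\sin\omega=0$, and there the main term of (2.4) is $1$. It also contains a point where $\sin\omega=\operatorname{sgn}\mu$, and there the main term is at most $-1$. So $q(\mu)$ vanishes at some frequency between these points.

(b) By Lemma 5, at $\omega=w$ the largest eigenvalue is at least $\frac1{16}\sqrt{s/w}-C\ell$. At $\omega=s$ it is at most $C\ell$. Take $C_2\ge4C$. If the stated range of $|\mu|$ is nonempty, the first bound is at least $\frac1{20}\sqrt{s/w}$ and the second is at most $r$. Continuity proves the claim for $\mu>0$. For $\mu<0$, use the smallest eigenvalue. ∎

**Theorem 9.** *Fix $d$, γ and $\varepsilon\in(0,1)$. Let $K(n,\alpha)$ be the supremum of $k_\varepsilon$ over all SPD matrices $A$, of any order, that satisfy (2.6). If $s=\alpha^2n\ge1$, then*

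$$
c\,\frac{s^{3d/(2d+1)}}{\log^2(e+s)}\ \le\ K(n,\alpha)\ \le\ C\,s^{3d/(2d+1)}\log(e+s),
$$

*where $c$ and $C$ depend only on $d$, γ and ε.*

**Proof.** Put $w=s^{3/(2d+1)}$. Then $1\le w\le s$ and

$$
s\sqrt{s/w}=w^d=s^{3d/(2d+1)}.\tag{2.7}
$$

*Upper bound.* By (2.2) and (2.6), every mode with $j>w^d$ has $\omega_j\ge\gamma w/\sqrt2$. By Lemma 5, its eigenvalues have modulus at most $R_1=C\ell\sqrt{s/w}$, and we may assume $R_1\ge1$. By Lemma 3, at most $4w^d$ eigenvalues $\mu_i$ have modulus greater than $R_1$.

The polynomial $\prod_i(1-\mu^2/\mu_i^2)$ vanishes at these eigenvalues, and is bounded by $1$ in modulus on $[-R_1,R_1]$. Multiply it by the polynomial in (2.1), taking $R=R_1$ and $\delta=c/(1+s)$ from Theorem 6. Lemma 1 and (2.7) give

$$
k_\varepsilon\le8w^d+CsR_1\log(2/\varepsilon)\le C\ell w^d .
$$

*Lower bound.* Since $k_\varepsilon\ge1$, we may assume that $s$ is large in terms of $d$ and ε. We construct a finite set $X$ on which no admissible polynomial of low degree is small. We then realize $X$ as part of $\Sigma$.

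*Step 1: an equilibrium measure.* Take $t$ and $r$ from Lemma 8, and put $\delta=8\pi/s<t$.

For $d\ge2$, put $R=\frac1{20}\sqrt{s/w}$. This is a constant times a positive power of $s$, so $R>r$. Let

$$
E=[-R,-r]\cup[-t,t]\cup[r,R].
$$

Its equilibrium measure $\mathfrak m$ is symmetric. Since $t\le r/2$ and $|\xi_j|\le r$, Lemma 2 bounds the density on $(-t,t)$ by

$$
\frac{4r^2}{\pi\sqrt{t^2-\mu^2}\cdot\frac34rR}\le\frac{2r}{R\sqrt{t^2-\mu^2}}.
$$

Therefore

$$
\mathfrak m([0,y])\le\Lambda y\qquad(0\le y\le t),\tag{2.8}
$$

with $\Lambda=\pi r/(Rt)$. By (2.7), $s/\Lambda$ is an absolute constant times $w^d/\ell^2$.

For $d=1$, take $E=[-t,t]$. Then (2.8) holds with $\Lambda=1/(2t)$, and $s/\Lambda=2c_2w/\ell$.

In both cases it suffices to prove $K(n,\alpha)\ge cs/\Lambda$.

*Step 2: the set $X$.* Choose $0<\eta\le1/300$ with $(1+16\pi^2\eta)\varepsilon<1$, and put $k=\lfloor\eta s/\Lambda\rfloor\ge1$.

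In $[\delta,t]$, place a node at the left endpoint. Then place further nodes, as long as they fit, so that the $\mathfrak m$-measure between consecutive nodes is $1/(2\pi k)$. For $d\ge2$, do the same in $[r,R]$. Let $X$ consist of these nodes and their negatives.

By (2.8),

$$
\pi k\,\mathfrak m([0,\delta])\le8\pi^2\eta\le\tfrac12 .
$$

Hence every point of $E$ is joined to $X$ by a subinterval of $E$ of measure at most $1/(2\pi k)$.

Let $p$ have degree at most $k$, with $p(0)=1$. Lemma 2 gives $\|p\|_E\le\|p\|_X+\frac12\|p\|_E$, that is, $\|p\|_E\le2\|p\|_X$. Applying Lemma 2 on $[0,\delta]$ gives

$$
1\le|p(\delta)|+8\pi^2\eta\,\|p\|_E\le(1+16\pi^2\eta)\|p\|_X .
$$

Thus $\|p\|_X>\varepsilon$.

*Step 3: the matrix $A$.* Use Lemma 8 to assign a frequency to each node. We claim that, for every $y>0$, at most $y^d$ of these frequencies are at most $y$.

A node $\mu\in[-t,t]$ receives a frequency at least $s|\mu|/4\ge2\pi$. For $y\ge2\pi$, (2.8) bounds the number of such nodes with frequency at most $y$ by

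$$
2\Big(1+2\pi k\Lambda\,\frac{4y}{s}\Big)\le2+16\pi\eta y\le\frac y2\le\frac{y^d}2 .
$$

The other nodes occur only for $d\ge2$, and receive frequencies at least $w$. Their number is at most $2+2\pi k\le2+Cw^d/\ell^2$, which is at most $w^d/2$ for large $s$. This proves the claim.

Order the frequencies increasingly. By the claim, $\omega_j\ge j^{1/d}$. Define

$$
A=\operatorname{diag}(\nu_j^2),\qquad\tau^2\nu_j^2=2\big(\sec(\omega_j/n)-1\big).
$$

By (2.2), $T\nu_j\ge\omega_j$, so $A$ satisfies (2.6). For this matrix, $X\subset\Sigma$. Lemma 1 and Step 2 give $\rho_k>\varepsilon$, and hence $k_\varepsilon\ge k+1>\eta s/\Lambda$. ∎

**Remark 2.** Without (2.6), Steps 1 and 2 can be run with $w=1$ and the three-interval set $E$. Together with Lemma 8, they give an SPD matrix with $k_\varepsilon\ge cs^{3/2}/\ell^2$. So the iteration bound in Theorem 6 is also sharp up to logarithms over all SPD matrices.

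**Remark 3.** The extremal matrix in Theorem 9 depends on $n$ and α. We do not claim that it is a finite difference Laplacian. A weaker lower bound for such a Laplacian is proved in the next section.

## 3. Examples

The examples below are analytical. We report no floating-point experiments.

**Example 1.** As $\theta\to0$ with $n$ and α fixed, $a$ tends to $(1-\alpha)^{-1}(1,\dots,1)^T$ and $b$ tends to $-e_1$. The quartic (2.3) becomes

$$
q(\mu)=\frac{1+\mu}{(1-\alpha)^2}\Big[(1+\mu)\big(1-(1-\alpha)\mu\big)^2-s\mu\Big].
$$

For large $s$, the roots of the cubic factor are asymptotic to $1/s$ and $\pm\sqrt s/(1-\alpha)$. The different sizes of the small and large outliers explain the exponent $3/2$.

**Example 2.** Let $\Omega=(0,1)^2$ and $T=1$, and let $A$ be the five-point Laplacian with mesh size $h$. This is the setting of the first experiment in [9]. The frequency $\omega_1^*=\sqrt2\,\pi$ is nonresonant, so Theorem 7(a) applies.

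That experiment uses $\alpha=10^{-6}$ and $n\le128$, so $16\sqrt s<2\cdot10^{-4}$. Theorem 6 gives $\rho_4<10^{-7}$ on every spatial mesh, in agreement with the fast convergence observed there. For fixed α, however, the iteration number eventually grows like a power of $n$.

**Proposition 1.** *In Example 2, suppose that $s\ge1$ and $h\le1/s$. Then*

$$
c\sqrt{s/\ell}\ \le\ k_\varepsilon\ \le\ Cs^{6/5}\ell,
$$

*where $c$ and $C$ depend only on ε.*

**Proof.** The upper bound follows from Theorem 9. For the lower bound we may assume that $s$ is large.

*Frequencies.* The eigenvalues of $A$ are

$$
4h^{-2}\big(\sin^2(i\pi h/2)+\sin^2(j\pi h/2)\big),\qquad1\le i,j<1/h .
$$

Put $\varrho=\sqrt{i^2+j^2}$. Since $h,\tau\le1/s$, (2.2) gives $\omega=\pi\varrho+O(\varrho^3/s^2)=\pi\varrho+O(1/\varrho)$ for $\varrho\le\sqrt s$.

Let $u$ be an integer with $3\le u\le\frac14\sqrt{s/\ell}$, and put $y=u+\frac12$. As in [2], take $i=u-1$ and $j=\lfloor\sqrt{y^2-i^2}\rfloor$. Then $0\le y^2-\varrho^2\le2j+1=O(\sqrt y)$. This mode therefore satisfies

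$$
\omega=\pi y+O(u^{-1/2}),\qquad\sin\omega=(-1)^u+O(1/u).
$$

*Eigenvalues.* Evaluate (2.4) at $\mu=(-1)^u(\omega+v)/s$ with $|v|\le\omega$. Since $\ell\omega^2/s=O(1)$, we obtain

$$
q(\mu)/q(0)=\big(-v+O(1)\big)/\omega .
$$

For $u$ above an absolute constant, $q$ thus has a root within $C/s$ of $(-1)^u\pi u/s$. Put $t_1=\frac12(s\ell)^{-1/2}$. It follows that every point of $[-t_1,t_1]$ is within $C/s$ of $\Sigma$.

*Polynomials.* Let $p$ have degree at most $k$, with $p(0)=1$ and $\|p\|_\Sigma\le\varepsilon$. Following the weighted polynomial idea of [14], put

$$
\tilde p(y)=(1-y^2)^kp(t_1y),\qquad H=\|\tilde p\|_{[-1,1]}\ge1 .
$$

For $|y|\le1/2$ we have $|p(t_1y)|\le(4/3)^kH$. Chebyshev's growth inequality then gives $|p(t_1y)|\le(16/3)^kH$ for $|y|\le1$. Hence $|\tilde p|$ attains $H$ at a point $y_0$ with $1-y_0^2\ge3/16$, so $|y_0|<0.91$.

Bernstein's inequality gives $|\tilde p'|\le10kH$ on $[-0.95,0.95]$. There is a point $y_1$ with $t_1y_1\in\Sigma$ and $|y_1-y_0|\le C/(st_1)$, and it lies in this interval for large $s$. Therefore

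$$
H\le\varepsilon+\frac{10CkH}{st_1}.
$$

Since $H\ge1$, this gives $k\ge c(1-\varepsilon)st_1$. Lemma 1 completes the proof. ∎

## 4. Conclusions

For $0<\alpha\le1/2$, the worst-case behavior of ABAC-preconditioned MINRES is governed by $\alpha^2n$. For a fixed problem, $\alpha=O(\sqrt\tau)$ is necessary and sufficient for a mesh-independent worst-case iteration number. Above this scale, the worst-case cost over spatial matrices with $d$-dimensional Weyl growth is $(\alpha^2n)^{3d/(2d+1)}$, up to logarithms.

We have not determined the exact logarithmic factor. We have also not determined the exponent for the five-point Laplacian itself, which Proposition 1 places between $1/2$ and $6/5$.

## References

1. O. Axelsson and G. Lindskog, On the rate of convergence of the preconditioned conjugate gradient method, *Numer. Math.* 48 (1986), 499–523.
2. R. P. Bambah and S. Chowla, On numbers which can be expressed as a sum of two squares, *Proc. Nat. Inst. Sci. India* 13 (1947), 101–103.
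3. M. Baran, Bernstein type theorems for compact sets in $\mathbb R^n$, *J. Approx. Theory* 69 (1992), 156–166.
4. B. Beckermann and A. B. J. Kuijlaars, Superlinear convergence of conjugate gradients, *SIAM J. Numer. Anal.* 39 (2001), 300–329.
5. A. Greenbaum and L. Gurvits, Max-min properties of matrix factor norms, *SIAM J. Sci. Comput.* 15 (1994), 348–358.
6. S. Hon and S. Serra-Capizzano, A block Toeplitz preconditioner for all-at-once systems from linear wave equations, *Electron. Trans. Numer. Anal.* 58 (2023), 177–195.
7. B. Li, J. Liu and M. Xiao, A fast and stable preconditioned iterative method for optimal control problem of wave equations, *SIAM J. Sci. Comput.* 37 (2015), A2508–A2534.
8. C. Li, X.-L. Lin, S. Hon and S.-L. Wu, A preconditioned MINRES method for block lower triangular Toeplitz systems, preprint, 2023.
9. X.-L. Lin and S. Hon, A block α-circulant based preconditioned MINRES method for wave equations, arXiv:2306.03574.
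10. X.-L. Lin, C. Li and S. Y. Hon, On the GMRES convergence theory of block α-circulant preconditioners for ParaDiag solvers with applications to evolutionary PDEs, arXiv:2612.23872.
11. X.-L. Lin and M. K. Ng, An all-at-once preconditioner for evolutionary partial differential equations, *SIAM J. Sci. Comput.* 43 (2021), A2766–A2784.
12. J. Liu and S.-L. Wu, A fast block α-circulant preconditioner for all-at-once systems from wave equations, *SIAM J. Matrix Anal. Appl.* 41 (2020), 1912–1943.
13. E. McDonald, J. Pestana and A. Wathen, Preconditioning and iterative solution of all-at-once systems for evolutionary partial differential equations, *SIAM J. Sci. Comput.* 40 (2018), A1012–A1033.
14. H. N. Mhaskar and E. B. Saff, Where does the sup norm of a weighted polynomial live?, *Constr. Approx.* 1 (1985), 71–91.
15. J. Pestana and A. J. Wathen, A preconditioned MINRES method for nonsymmetric Toeplitz matrices, *SIAM J. Matrix Anal. Appl.* 36 (2015), 273–288.
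16. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
17. V. Totik, Polynomial inverse images and polynomial inequalities, *Acta Math.* 187 (2001), 139–160.

## Appendix A. Proof of Lemma 4

Write $P_k=P_k(x)$, $P_{-1}=0$ and $Q_k=P_{k-1}-xP_k$. Then $(z-x)F(z)^{-1/2}=\sum_{k\ge0}Q_kz^k$ and $Q_0=-x$. For $k\ge1$ we use the classical facts [16]

$$
P_k^2\le\min\Big\{1,\frac{2}{\pi k\sin\theta}\Big\},\qquad kQ_k=(1-x^2)P_k'(x).\tag{A.1}
$$

Bernstein's inequality for the trigonometric polynomial $P_k(\cos\theta)$ then gives $|Q_k|\le\sin\theta$ for $k\ge1$.

We index the entries of vectors by $0,\dots,n-1$. If $G(z)=\sum_kc_kz^k$ has bounded real coefficients, then $G(Z_\alpha)e_1$ has entries $\sum_{j\ge0}\alpha^jc_{k+jn}$. The Cauchy–Schwarz inequality and $\alpha\le1/2$ give

$$
\|G(Z_\alpha)e_1\|^2\le4\sum_{k\ge0}2^{-k/n}c_k^2.\tag{A.2}
$$

Put $S=\sum_{k\ge0}2^{-k/n}P_k^2\ge1$. Since $|z-x|^2\le|F(z)|+\sin^2\theta$, Parseval's identity on the circle $|z|=2^{-1/(2n)}$ gives

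$$
\sum_{k\ge0}2^{-k/n}Q_k^2\le1+S\sin^2\theta.\tag{A.3}
$$

**(a)** By (A.1) and $1-2^{-1/n}\ge1/(2n)$,

$$
S\le2n,\qquad S\sin\theta\le1+\frac2\pi\log(2n)\le\sqrt{2n}.
$$

Hence (A.2) and (A.3) give $\|a\|^2\|b\|^2\le16(S+S^2\sin^2\theta)\le64n$.

**(b)** For $\omega\le1$, use $S\le2n$. For $\omega>1$, use $P_k^2\le\min\{1,1/(k\theta)\}$ and split the sum at $k=1/\theta$ and $k=n$. This gives $S\le Cg/\theta$. In both cases $\|a\|^2\le4S\le Cng/(1+\omega)$.

Put $\tilde b=b+xe_1$, which corresponds to the series $\sum_{k\ge1}Q_kz^k$. By (A.2) and (A.3),

$$
\|\tilde b\|^2\le4(1+S)\sin^2\theta\le C\theta g .
$$

Its first entry satisfies $|\tilde b_0|\le\sum_{j\ge1}\alpha^j|Q_{jn}|\le\sin\theta$. Therefore

$$
\|b\|^2=x^2-2x\tilde b_0+\|\tilde b\|^2=1+O(\theta g).
$$

Next, $Z_\alpha a=b+xa$ and $\|Z_\alpha a\|^2=\|a\|^2-(1-\alpha^2)a_{n-1}^2$. These give

$$
2x\,a^Tb=\sin^2\theta\,\|a\|^2-\|b\|^2-(1-\alpha^2)a_{n-1}^2 .
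$$

Since $|a_{n-1}|\le2$, we obtain $|a^Tb|\le Cg$ when $x\ge1/2$. When $x<1/2$, we have $\theta>1$, and $|a^Tb|\le\|a\|\|b\|\le Cg$.

**(c)** For $\theta\le1/3$, we have $\|b\|\ge|b_0|\ge\cos\theta-\sin\theta\ge1/2$.

The Mehler–Dirichlet formula [16] states that

$$
P_k=\int_0^\theta\cos\big((k+\tfrac12)\phi\big)\,d\lambda(\phi),\qquad d\lambda=\frac{2\,d\phi}{\pi\sqrt{2(\cos\phi-\cos\theta)}}.
$$

The positive measure λ has mass at least $P_0=1$. Summing a geometric series gives

$$
a_k=\int_0^\theta\Re\,\frac{e^{\mathbf i(k+1/2)\phi}}{1-\alpha e^{\mathbf in\phi}}\,d\lambda(\phi).
$$

The denominator has modulus at most $3/2$, and its argument is at most $\pi/6$ in absolute value. Hence $a_k\ge1/3$ whenever $(k+\frac12)\theta\le\pi/6$. At least $\min\{n,1/(3\theta)\}\ge n/(3(1+\omega))$ indices $k<n$ satisfy this condition. Therefore $\|a\|^2\ge n/(27(1+\omega))$. ∎
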